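\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dida}{\textsc{Dida}}

\title{Universality of Distribution-Based Invariant Layers:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Dida\ networks of De Bie, Rakotoarison, Peyr\'e and Sebag process a dataset
without regard to the order of its samples or of its features. Their main theorem
asserts that one pairwise invariant layer, followed by a continuous map,
approximates every continuous invariant functional. The first contribution of this
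paper is to show that the theorem is false as stated: two datasets with three
samples and four features refute it. The second contribution is a short proof of a
corrected theorem, for the same layer and the same functionals, which leaves out
only the distributions concentrated on points with tied coordinates. The
approximant is explicit, and the proof uses a partition of unity and uniform
continuity. We also show that if the input is first tensorized, nothing has to be
left out, and one fixed layer represents every continuous invariant functional
exactly.
\end{abstract}

\section{Introduction}

A dataset is a table whose rows and columns come in an arbitrary order. Viewing it
as a probability distribution removes the order of the rows. The \Dida\
architecture~\cite{dida} also removes the order of the columns, by comparing samples
two at a time through a function that is unchanged when the same permutation is
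applied to both. Theorem~1 of~\cite{dida}, recalled as statement~(U) in
Section~\ref{sec:layers}, says that this costs nothing in approximation power.

\paragraph{Related works.}
Without feature invariance, the universality of networks on distributions was proved
in~\cite{sdn} by replacing a distribution with a histogram. We reuse this device.
The argument of~\cite{dida} combines it with elementary symmetric polynomials, the
H\"older dependence of roots on coefficients, a H\"older bound for push-forwards,
and two more lemmas for product groups. We know of no other argument for~(U), and of
no earlier counterexample.

The closest result to ours is that of Maron et al.~\cite{dss}, for sets of fixed
size. They point out that encoding each element by its own invariants loses the
relative position of the elements. They restore it by using the sum of the elements
as a common reference, and obtain universality on compact sets where this sum is
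non-degenerate. We borrow the idea of a reference, and let each sample play this
role in turn. Averaging over references, with weights that vanish where a reference
degenerates, is the method of weighted frames~\cite{ecse,frames}. Our second theorem
uses classical separating invariants of finite groups \cite[Theorem~3.1]{kemper} and
an equal-weight case of the identifiability of mixtures from grouped
samples~\cite{mixtures}. Everything we need from these works is proved below.

\paragraph{Motivations.}
Our aim is a proof of universality that can be checked in a few lines. Such a proof
has to explain how the layer recovers the alignment of the features from one sample
to the next. The construction in~\cite{dida} never compares two samples, and so
cannot recover it. Once the comparison is used, the algebraic tools are no longer
needed.

\paragraph{Contributions.}
We do not prove (U) as stated, because it is false (Proposition~\ref{prop:false}).
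We prove the following instead.
\begin{itemize}
\item[(i)] For every functional that the construction of~\cite{dida} can
approximate, (U) holds with zero error, by sorting (Proposition~\ref{prop:sort}).
\item[(ii)] For every continuous invariant functional, the approximation in (U) holds
uniformly over the distributions that are not concentrated on ties
(Theorem~\ref{thm:main}). This is our main result.
\item[(iii)] After a tensorization of fixed order, (U) holds for all these functionals
and all distributions, with zero error (Theorem~\ref{thm:tensor}).
\end{itemize}
The three proofs are independent of each other. Appendix~\ref{app:exact} identifies
all the functionals that can be approximated as in~(U).

\paragraph{Notations.}
We write $[m]=\{1,\dots,m\}$, $t_+=\max(t,0)$, and $x[k]$ for the $k$-th coordinate
of $x$. The Dirac mass at $z$ is $\delta_z$, and $g_\sharp\alpha$ is the image of a
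distribution $\alpha$ under a map $g$.

\section{Distribution-Based Invariant Networks}

This section recalls the setting of~\cite{dida} and the statement under study.

\subsection{Invariant Functions of Distributions}

A sample is a point $z=(x,y)\in\RR^{d_X}\times\RR^{d_Y}=\RR^d$, made of features and
labels. The group $G=S_{d_X}\times S_{d_Y}$ permutes the coordinates of $x$ and those
of $y$. Throughout, $\Omega\subset\RR^d$ is compact and stable under $G$, and
$\Z(\Omega)$ is the space of Borel probability measures on $\Omega$, with the topology
of convergence in law. A dataset $(z_i)_{i\in[n]}$ is identified with
$\frac1n\sum_i\delta_{z_i}$. A functional $\Ff:\Z(\Omega)\to\RR$ is \emph{invariant}
if $\Ff(\sigma_\sharp\alpha)=\Ff(\alpha)$ for all $\sigma\in G$ and all $\alpha$.

A point $(x,y)$ has a \emph{tie} if two coordinates of $x$ are equal, or two
coordinates of $y$ are equal. We denote by $\Z^*(\Omega)$ the set of distributions
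that give positive mass to the points without ties. It contains every distribution
with a density, and every dataset in which at least one sample has no tie.

\subsection{Invariant Layers}\label{sec:layers}

\begin{defn}[Invariant layer~\cite{dida}]\label{def:layer}
A continuous map $\phi:\Omega\times\Omega\to\RR^r$ is \emph{invariant} if
$\phi(\sigma z,\sigma z')=\phi(z,z')$ for all $\sigma\in G$ and $z,z'\in\Omega$. The
associated layer is
\[
f_\phi(\alpha)=(\phi_\alpha)_\sharp\alpha,
\qquad\text{where}\qquad
\phi_\alpha(z)=\int\phi(z,z')\dd\alpha(z').
\]
\end{defn}

On a dataset, the layer replaces $z_i$ with $\frac1n\sum_j\phi(z_i,z_j)$. It is
continuous: if $\alpha_n\to\alpha$, then $\phi_{\alpha_n}\to\phi_\alpha$ pointwise,
hence uniformly by equicontinuity. Theorem~1 of~\cite{dida} makes the following claim.
\begin{quote}
\textbf{(U)} Given a continuous invariant $\Ff:\Z(\Omega)\to\RR$ and $\epsilon>0$, one
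can find a continuous invariant $\phi$, independent of $\Ff$, and a continuous $\psi$
such that $|\Ff-\psi\circ f_\phi|<\epsilon$ on $\Z(\Omega)$.
\end{quote}

\begin{rem}[Independence of $\Ff$]
In the argument of~\cite{dida}, $\phi$ is determined by a grid, whose step is chosen
according to $\epsilon$ and the modulus of continuity of $\Ff$.
Theorem~\ref{thm:main} gives independence in this same sense. In
Proposition~\ref{prop:sort} and Theorem~\ref{thm:tensor}, a single $\phi$ serves for
all $\Ff$ and all $\epsilon$.
\end{rem}

\begin{rem}[Domains]
By Tietze's theorem and averaging over $G$, the map $\phi$ extends to a continuous
invariant map on $\RR^d\times\RR^d$. Likewise, a continuous $\psi$ on the compact set
$f_\phi(\Z(\Omega))$ extends continuously to all distributions on $\RR^r$.
\end{rem}

\section{Theoretical Analysis}

After two standard facts, this section refutes (U) and then proves the corrected
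statements.

\subsection{Optimal Transport and Compactness}\label{sec:facts}

\paragraph{Wasserstein distance.}
Let $\Wass_1(\alpha,\beta)$ be the least value of $\int\|z-z'\|\dd\pi(z,z')$ over the
couplings $\pi$ of $\alpha$ and $\beta$. The space $\Z(\Omega)$ is compact and is
metrized by $\Wass_1$~\cite{ot}. Hence, for continuous $\Ff$, the modulus
\[
\omega_\Ff(\eta)=\sup\{|\Ff(\alpha)-\Ff(\beta)| : \Wass_1(\alpha,\beta)\le\eta\}
\]
tends to $0$ with $\eta$.

\paragraph{Factorization.}
Let $T$ be a continuous map from a compact space $K$ to a metric space. A continuous
function $F:K\to\RR$ that is constant on the fibers of $T$ can be written
$\psi\circ T$, and $\psi$ is continuous on $T(K)$. Indeed, $\psi^{-1}(C)=T(F^{-1}(C))$
is compact for every closed $C\subset\RR$.

\subsection{Limits of Invariant Layers}

\begin{prop}\label{prop:false}
Let $d_X\ge4$ and $\Omega=[0,1]^d$. The smallest feature mean,
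\begin{equation}\label{eq:minmean}
\Ff(\alpha)=\min_{k\in[d_X]}\int x[k]\dd\alpha(x,y),
\end{equation}
is continuous and invariant, yet $\sup|\Ff-\psi\circ f_\phi|\ge1/6$ for every
invariant $\phi$ and every map $\psi$. In particular, \textup{(U)} is false.
\end{prop}

\begin{proof}
Let $\alpha$ and $\beta$ be the datasets whose samples $a_1,a_2,a_3$ and $b_1,b_2,b_3$
have as features the rows of
\[
A=\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix}
\qquad\text{and}\qquad
B=\begin{pmatrix}0&0&1&1\\0&1&0&1\\0&1&1&0\end{pmatrix}.
\]
All labels, and all further features, are set to $1$. In either matrix, any two
distinct rows display each of the columns $00,01,10,11$ exactly once. So for all
$i,j\in[3]$, including $i=j$, some $\sigma\in G$ maps $(a_i,a_j)$ to $(b_i,b_j)$.
Therefore $\phi(a_i,a_j)=\phi(b_i,b_j)$, and $f_\phi(\alpha)=f_\phi(\beta)$. But
$\Ff(\alpha)=1/3$ and $\Ff(\beta)=0$.
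\end{proof}

The matrices list the edges of a star and of a triangle, Whitney's pair of graphs with
the same line graph~\cite{whitney}. Since $\psi$ is arbitrary, adding layers does not
help. Neither does letting $\phi$ depend on $\Ff$.

\begin{rem}[The gap in~\cite{dida}]
The approximants in \cite[Appendix~C]{dida} are functions of $h_\sharp\alpha$, where
$h(z)$ lists the elementary symmetric polynomials of $x$ and of $y$. Inverting $h$
recovers each sample up to its own permutation, whereas the bound on the invariant
Wasserstein distance claimed there needs one permutation common to all samples. The
difference appears even without ties. With two features and a constant label,
$\delta_{(0,1)}$ and $\frac12(\delta_{(0,1)}+\delta_{(1,0)})$ have the same image under
$h$, while \eqref{eq:minmean} takes the values $0$ and $1/2$.
\end{rem}

All that this construction can reach is obtained directly by sorting. Let $s(z)$ be the
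point $z$ with its features, and its labels, put in nondecreasing order.

\begin{prop}\label{prop:sort}
Every limit $\Ff$ of functions of $h_\sharp\alpha$ satisfies
$\Ff(\alpha)=\Ff(s_\sharp\alpha)$. Every continuous $\Ff$ with this property satisfies
\textup{(U)} with zero error.
\end{prop}

\begin{proof}
The first claim follows from $h\circ s=h$. For the second, $\phi(z,z')=s(z)$ is
continuous and invariant, and $f_\phi(\alpha)=s_\sharp\alpha\in\Z(\Omega)$. Take
$\psi=\Ff$.
\end{proof}

\subsection{Universality of Invariant Layers}

A sample without ties orders the coordinates. The layer can attach to this sample a
histogram of the whole distribution, written in that order, and $\Ff$ can be read off
this histogram.

\begin{thm}\label{thm:main}
For every $\eta>0$ there is a continuous invariant $\phi$ with the following property.
For every continuous invariant $\Ff:\Z(\Omega)\to\RR$ there is a map $\psi$,
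continuous on $f_\phi(\Z^*(\Omega))$, such that
\[
\forall\alpha\in\Z^*(\Omega),\qquad
|\Ff(\alpha)-\psi\circ f_\phi(\alpha)|\le\omega_\Ff(\eta).
\]
In particular, the error is below any given $\epsilon$ once $\eta$ is small enough.
\end{thm}

\begin{proof}
\emph{(i) Histograms.} Cover $\Omega$ by open balls of radius $\eta$ with centers
$c_1,\dots,c_r\in\Omega$. For $z\in\Omega$, let $p(z)\in\RR^r$ be the probability
vector proportional to $\big((\eta-\|z-c_i\|)_+\big)_{i\in[r]}$. For $u\in\RR_+^r$, put
$|u|=\sum_iu[i]$ and
\[
H(u)=|u|\;\Ff\Big(\sum_i\frac{u[i]}{|u|}\,\delta_{c_i}\Big),\qquad H(0)=0.
\]
Then $H(tu)=tH(u)$ for $t\ge0$, and $H$ is continuous because $\Ff$ is continuous and
bounded. Sending the fraction $p(z)[i]$ of the mass at $z$ to $c_i$ moves no mass
farther than $\eta$. Thus
\begin{equation}\label{eq:hist}
\forall\beta\in\Z(\Omega),\qquad
\Big|H\Big(\int p\dd\beta\Big)-\Ff(\beta)\Big|\le\omega_\Ff(\eta).
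\end{equation}

\emph{(ii) The network.} Let
\[
\lambda(x,y)=\prod_{k<d_X}(x[k+1]-x[k])_+\prod_{\ell<d_Y}(y[\ell+1]-y[\ell])_+,
\]
which is positive exactly when $x$ and $y$ are strictly increasing. Define
\[
\phi(z,z')=\sum_{\sigma\in G}\lambda(\sigma z)\,p(\sigma z'),
\qquad
\psi(\gamma)=\frac{\int H(u)\dd\gamma(u)}{\int|u|\dd\gamma(u)}.
\]
The map $\phi$ is continuous and invariant, and does not involve $\Ff$. The outputs of
$f_\phi$ are supported in a fixed compact subset of $\RR_+^r$, so $\psi$ is continuous
on them wherever its denominator is positive.

\emph{(iii) The error.} If $z$ has a tie, then $\phi_\alpha(z)=0$. Otherwise exactly one
$\sigma$ has $\lambda(\sigma z)>0$, and
\[
\phi_\alpha(z)=\lambda(\sigma z)\int p\dd(\sigma_\sharp\alpha),
\qquad |\phi_\alpha(z)|=\lambda(\sigma z)>0.
\]
Apply \eqref{eq:hist} to $\beta=\sigma_\sharp\alpha$, for which
$\Ff(\beta)=\Ff(\alpha)$. By homogeneity of $H$, in both cases,
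\[
\big|H(\phi_\alpha(z))-|\phi_\alpha(z)|\,\Ff(\alpha)\big|
\le|\phi_\alpha(z)|\;\omega_\Ff(\eta).
\]
Integrate against $\alpha$ and divide by $\int|\phi_\alpha|\dd\alpha$, which is positive
for $\alpha\in\Z^*(\Omega)$.
\end{proof}

\begin{rem}[The excluded set]
If no point of $\Omega$ has a tie, then $\Z^*(\Omega)=\Z(\Omega)$ and
Theorem~\ref{thm:main} is~(U). As soon as one point $z\in\Omega$ has no tie,
$\Z^*(\Omega)$ is dense, since it contains $(1-t)\alpha+t\delta_z$ for $0<t\le1$. The
bound is uniform on all of $\Z^*(\Omega)$, and not only on its compact subsets. The
excluded distributions are all sent to $\delta_0$, the one output at which $\psi$ is
undefined. By density and Proposition~\ref{prop:false}, such a singularity cannot be
avoided in general. The exclusion does matter for discrete data: with three or more
features, all binary, every sample has a tie.
\end{rem}

\begin{rem}[Form of the network]
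The map $\psi$ is the quotient of two moments. The approximant therefore has the shape
used in~\cite{dida}: a pairwise invariant layer, a moment layer, and a function of a
finite-dimensional vector.
\end{rem}

\subsection{Universality after Tensorization}

To cover all distributions, the layer has to see more samples at once. Let $G$ act on
$\Omega^m$ by $\sigma(a_1,\dots,a_m)=(\sigma a_1,\dots,\sigma a_m)$.
Definition~\ref{def:layer}, with $\Omega^m$ in place of $\Omega$, then applies to the
product measure $\alpha^{\otimes m}$. Tensorization is also considered
in~\cite{sdn,dida}, with an order and an interaction that depend on $\Ff$ and
$\epsilon$. Here both are fixed.

\begin{thm}\label{thm:tensor}
Let $m=|G|$. There is an invariant polynomial map $\phi$ such that every continuous
invariant $\Ff:\Z(\Omega)\to\RR$ can be written, with $\psi$ continuous, as
\[
\forall\alpha\in\Z(\Omega),\qquad \Ff(\alpha)=\psi\circ f_\phi(\alpha^{\otimes m}).
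\]
\end{thm}

\begin{proof}
For $a\in\Omega^m$, let $q(a)$ list the coefficients of the polynomial
$\prod_{\sigma\in G}(t_0-\langle t,\sigma a\rangle)$ in $(t_0,t)\in\RR\times\RR^{dm}$.
By unique factorization, the fibers of $q$ are the orbits of $G$. Take
$\phi(a,a')=q(a)$, so that $f_\phi(\alpha^{\otimes m})=q_\sharp\alpha^{\otimes m}$. This
is continuous in $\alpha$. By Section~\ref{sec:facts}, it suffices to show that
$q_\sharp\alpha^{\otimes m}=q_\sharp\beta^{\otimes m}$ forces $\beta=\sigma_\sharp\alpha$
for some $\sigma$.

Let $g\in C(\Omega)$ and $j\in[m]$. The function
$a\mapsto\sum_\sigma g(\sigma a_1)\cdots g(\sigma a_j)$ is constant on orbits, so it is a
continuous function of $q(a)$. Its integrals against $\alpha^{\otimes m}$ and
$\beta^{\otimes m}$ therefore agree:
\[
\sum_{\sigma\in G}\Big(\int g\dd(\sigma_\sharp\alpha)\Big)^j
=\sum_{\sigma\in G}\Big(\int g\dd(\sigma_\sharp\beta)\Big)^j .
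\]
By Newton's identities, $m$ numbers are determined up to order by their first $m$ power
sums. Hence every $g$ lies in one of the subspaces
$E_\sigma=\{g:\int g\dd\beta=\int g\dd(\sigma_\sharp\alpha)\}$. A real vector space is
not a finite union of proper subspaces, so $E_\sigma=C(\Omega)$ for some $\sigma$. This
means $\beta=\sigma_\sharp\alpha$.
\end{proof}

\begin{rem}[Order of tensorization]
We do not claim that $m=|G|$ is optimal, but $m$ must grow with the dimension. Suppose
$d_X\ge4^m$. In the proof of Proposition~\ref{prop:false}, let the columns of $A$ and
$B$ be the vectors of $\{0,1\}^{2m+1}$ with odd and even sum respectively. Deleting any
row from either matrix leaves each vector of $\{0,1\}^{2m}$ exactly once. A pair of
$m$-tuples involves at most $2m$ rows, so
$f_\phi(\alpha^{\otimes m})=f_\phi(\beta^{\otimes m})$ for every invariant $\phi$. Yet
\eqref{eq:minmean} is positive at $\alpha$ and zero at $\beta$.
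\end{rem}

\section{Conclusion}

A pairwise invariant layer is not universal on all distributions, and ties are the only
obstacle. A single sample without ties aligns the features of a whole dataset, after
which universality reduces to approximation by histograms. A tensorization of order
$|G|$ removes the obstacle. We leave open the smallest order that does so.

\appendix

\section{Functionals Approximated by a Pairwise Layer}\label{app:exact}

This appendix is not used above. It determines, for any $\Omega$, the functionals that
can be approximated on the whole of $\Z(\Omega)$ without tensorization. The method is
the usual passage from separation to approximation (see e.g.~\cite{chen,anydim}). We use
the Stone--Weierstrass theorem in the following form. If $K$ is a compact metric space
and $\mathcal A\subset C(K)$ is an algebra containing the constants, then the closure of
$\mathcal A$ consists of the continuous functions that agree at any two points not
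separated by $\mathcal A$.

Define the view of $\alpha$ from a point $z$, and the law of this view, by
\[
v_\alpha(z)=\frac1{|G|}\sum_{\sigma\in G}\delta_{\sigma z}\otimes\sigma_\sharp\alpha
\in\Z(\Omega^2),
\qquad V(\alpha)=(v_\alpha)_\sharp\alpha .
\]
Let $\phi^N$ list the averages over $G$ of the monomials in $(z,z')$ of degree at
most $N$.

\begin{prop}
A continuous $\Ff:\Z(\Omega)\to\RR$ is a uniform limit of maps $\psi\circ f_\phi$, with
$\psi,\phi$ continuous and $\phi$ invariant, if and only if $\Ff(\alpha)$ depends only on
$V(\alpha)$. In that case $\phi$ can be taken in the fixed sequence $(\phi^N)_N$.
\end{prop}

\begin{proof}
For invariant $\phi$, the vector $\phi_\alpha(z)$ is the integral of $\phi$ against
$v_\alpha(z)$. So $V(\alpha)$ determines $f_\phi(\alpha)$, and the condition is necessary.

Conversely, $f_{\phi^N}(\alpha)$ is a marginal of $f_{\phi^{N+1}}(\alpha)$. The maps
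$\psi\circ f_{\phi^N}$, with $N$ arbitrary and $\psi$ continuous, thus form a subalgebra of
$C(\Z(\Omega))$ containing the constants. Suppose it does not separate $\alpha$ and
$\beta$, so that $f_{\phi^N}(\alpha)=f_{\phi^N}(\beta)$ for all $N$. Let
$M:\Z(\Omega^2)\to\RR^{\mathbb N}$ send a distribution to the sequence of its moments.
Since $\phi^N_\alpha(z)$ lists the moments of $v_\alpha(z)$ of degree at most $N$, the laws
$M_\sharp V(\alpha)$ and $M_\sharp V(\beta)$ have the same finite-dimensional marginals,
and are equal. The map $M$ is continuous on a compact space, and injective by density of
polynomials, so it is a homeomorphism onto its image. Hence $V(\alpha)=V(\beta)$, and
$\Ff(\alpha)=\Ff(\beta)$. The Stone--Weierstrass theorem concludes the proof.
\end{proof}

\end{document}
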